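\documentclass[final,3p,times,authoryear]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\begin{frontmatter}

\title{A sharp transition between all-or-none and piecemeal forgetting in a neural field model of consolidated memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
According to the standard consolidation theory, a memory ends up being held by the neocortex alone. Blum Moyse and Berry obtained this outcome numerically for a two-bump memory, in a neural field with distance-dependent Hebbian learning and synaptic decay. We determine what their plasticity rule does to a memory with any number $N$ of elements, in any arrangement, once the hippocampal trace is gone. Our neocortical field has a saturating firing rate, subthreshold permanent connections and strong learned connections. Its elements are cued one at a time, in trials of fixed duration, with a period that is short compared with the synaptic lifetime. We prove that the sets retrieved in the long run are bracketed by two explicit partitions, which generically coincide for narrow elements, fast recall and slow decay. These partitions result from a cascade: a group of $m$ elements can maintain links only up to a length that grows like $\log m$, so each rupture endangers the remaining links. For Poisson distributed elements on a line, we obtain exact equations for the mean number of fragments of each size, and a phase transition in the mean number $\rho$ of elements per plasticity length. Given that some association survives, the probability that the whole memory survives is bounded away from zero, uniformly in memory size and rehearsal strength, if and only if $\rho>1$. This probability tends to $(1-1/\rho)_+^2$ when the mean number of initially unsustainable gaps is large but small compared with $N$. Dense memories thus have a minimal viable size, while sparse ones have a maximal size. At $\rho=1$ there is a second transition, with an exact critical point and exponent. For large Poisson memories in the plane, at fixed total rehearsal, the outcome jumps from complete erasure to a single surviving core.
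\end{abstract}

\begin{keyword}
systems consolidation \sep multi-bump patterns \sep distance-dependent plasticity \sep forgetting \sep fragmentation \sep percolation
\end{keyword}

\end{frontmatter}

\section{Introduction}

A memory of an event ties together many elements, which are represented at different places in the neocortex. In the standard consolidation theory (SCT), the hippocampus binds these elements at first, and its replays strengthen the neocortical connections until they can retrieve the pattern unaided \citep{squire,mcclelland}. The hippocampal trace can then be cleared, possibly by neurogenesis \citep{frankland}. Other theories hold that detailed memories never become independent of the hippocampus, or that only a reduced version of them does \citep{nadel,winocur}. The disagreement is largely about what the neocortex can keep by itself.

A related question concerns the form that forgetting takes. The features of an object can be forgotten independently of each other \citep{brady}, whereas the elements of an event tend to be retained or lost together \citep{joensen}. It is natural to ask whether one synaptic rule can produce both behaviours, and what selects between them.

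Since synapses decay, keeping a memory requires reactivating it. Several models have shown that reactivation can maintain stored patterns \citep{wittenberg,kali,fauth}, and that a feedback between the strength of a memory and its rate of rehearsal can shape its lifetime \citep{shaham}. \citet{bmb} brought physical distance into this picture. In their neural field model of SCT, the Hebbian learning rate decreases exponentially with the distance between neurons, learned weights decay, and partial cues keep the neocortical pattern alive after the hippocampal one has been erased. Their simulations concern two bumps at fixed positions. They mention freely placed bumps and more complex patterns as cases that their model does not cover.

With more than two elements a new effect appears. A link is rehearsed whenever a cue reaches the group that contains it, so a large group rehearses its links more often than a small one. When one long link fails, both pieces receive fewer cues, and links that were safe can fail in turn. We analyse this cascade and obtain three results.
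\begin{itemize}
\item For a simplified neocortical field that keeps the plasticity rule of \citet{bmb}, the long-term fate of an arbitrary memory is bracketed by two explicit geometric partitions (Theorem~\ref{th:field}). No amount of earlier hippocampal replay can improve on the upper one.
\item For Poisson distributed elements on a line, the mean fragment numbers of this partition satisfy an exact triangular system (Theorem~\ref{th:exact}). Forgetting has an all-or-none character exactly when there is more than one element per plasticity length (Theorem~\ref{th:aon}). In that phase, the failure of a vanishing fraction of the links can destroy all of them. Theorems~\ref{th:size} and~\ref{th:crit} describe the two phases and their boundary.
\item For large Poisson memories in the plane, at fixed total rehearsal, the partition passes discontinuously from complete erasure to one core surrounded by isolated elements (Theorem~\ref{th:plane}).
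\end{itemize}

The closest mathematical model that we know is the cumulative merging of \citet{menard}, in which the reach of a cluster also grows with its weight. There, clusters are built upwards from single sites, while ours are what remains of an initially connected whole. Power laws in recursive fragmentation were obtained by \citet{krapivsky} with a constant stopping probability, and discontinuous transitions caused by cascades are familiar from interdependent networks \citep{buldyrev}. Our triangular system is similar in spirit to the exact recursions for fibre bundles and for the final size of epidemics \citep{daniels,ball}. To our knowledge, the partition studied here has not been considered before.

\section{Overview of the model}

We use a neural field in the sense of \citet{amari}, and start at the last stage of SCT: the hippocampal trace has disappeared, and only the neocortical field responds to cues. From \citet{bmb} we take the bounded Hebbian rule, its exponential dependence on distance, the forgetting term, and the protocol in which the elements are cued in turn. We depart from their model in the following ways.
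\begin{itemize}
\item The memory has $N$ elements at arbitrary positions, on a line or in the plane.
\item The firing rate is exactly $0$ for low activity and exactly $1$ for high activity. This includes the Heaviside function used in their analysis.
\item Permanent connections are too weak to make a neuron fire by themselves, and we omit the continuity factor that multiplies their learned weights.
\item The cue stays on during a trial, and each trial ends with a reset after a fixed time. In their simulations, activity is ended by adaptation and by a form of depression chosen to keep its duration roughly constant.
\end{itemize}
Within a trial, synaptic depression and threshold adaptation \citep{kb} may follow any dynamics that respects the bounds given below.

\section{Methods}

The elements are centred at points $x_1,\dots,x_N$ of $\mathbb R$ or $\mathbb R^2$, with $N\ge2$. Element $i$ occupies the open ball $I_i$ of centre $x_i$ and radius $a$. These patches are disjoint, and $v$ denotes their common volume.

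\paragraph{Activity}
During a trial, the activity obeys
\begin{equation}
\frac{\partial u}{\partial t}(x,t)=-u(x,t)+\int q(y,t)\bigl[w(x-y)+\gamma s(x,y,t)\bigr]f(y,t)\,dy+I_{\rm ext}(x,t).
\label{eq:u}
\end{equation}
The permanent kernel $w$ may have either sign, and $W=\int|w|$ is finite. The depression factor satisfies $0<q_0\le q\le1$, and $\gamma>0$. The firing rate satisfies $0\le f\le1$, with $f(x,t)=0$ when $u(x,t)\le\kappa_0$ and $f(x,t)=1$ when $u(x,t)\ge\kappa_1$, for constants $0<\kappa_0<\kappa_1$.

\paragraph{Synaptic weights and plasticity}
The learned weights start in $[0,1]$, and are initially zero unless both $x$ and $y$ lie in patches. They are continuous in time and, wherever they are positive, follow
\begin{equation}
\frac{\partial s}{\partial t}(x,y,t)=(1-s)\,d(x,y)f(x,t)f(y,t)-\frac{c_0}{s},
\qquad d(x,y)=De^{-|x-y|/\sigma}.
\label{eq:s}
\end{equation}
We call $\sigma$ the plasticity length. The right-hand side is negative for small $s>0$ and at $s=1$. Hence $s$ stays in $[0,1]$, and a weight that has reached zero stays there.

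Our statements hold for every measurable solution, the equations being understood in integrated form at each point. Uniqueness is not needed. Existence in a basic case is checked in \ref{app:field}.

\paragraph{External stimulation phases}
Time is divided into periods of length $P$, each containing $N$ disjoint trials of length $\tau$. In a trial one element $i$ is cued, that is, $I_{\rm ext}=I_0\mathbf 1_{I_i}$. Each element is cued once per period, in any order. Every trial starts from $u=0$, and $u=0$ between trials. We assume
\begin{align}
&W<\kappa_0,\qquad J:=\min\{I_0,\gamma q_0v/4\}-W>\kappa_1,\tag{A1}\\
&\varepsilon:=c_0P\le\tfrac1{16},\qquad \tau>Nt_0,\quad\text{where } t_0:=\log\frac{J+W}{J-\kappa_1}.\tag{A2}
\end{align}
By (A1), a cue or one well-connected active patch is enough to recruit a patch, which takes at most a time $t_0$. By (A2), a period is short compared with the lifetime $1/(2c_0)$ of an unrehearsed saturated weight, and recall has time to spread. A trial \emph{evokes} element $j$ if $f=1$ on $I_j$ during its last $\tau-Nt_0$ time units. It leaves $j$ \emph{silent} if $f=0$ on $I_j$ throughout.

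The balance between learning and decay is measured by the rehearsal strength $\lambda$, which we bracket as follows:
\begin{equation}
\lambda=\frac{D\tau}{4c_0P},\qquad
\lambda_+=\lambda e^{2a/\sigma},\qquad
\lambda_-=\lambda e^{-2a/\sigma}\Bigl(1-\frac{Nt_0}{\tau}\Bigr)(1-64\varepsilon^2).
\label{eq:lambda}
\end{equation}

\paragraph{Self-sustaining sets}
Define the reach of a group of $m$ elements by
\begin{equation}
r_m=\sigma\log(\lambda m).
\end{equation}
A set $B$ of elements is \emph{self-sustaining} if it is connected by links of length at most $r_{|B|}$ between its own members. Singletons are always self-sustaining. The maximal self-sustaining sets form a partition $\Pi_\lambda$ (Lemma~\ref{lem:part}). We call them \emph{fragments}, and write $B_i(\lambda)$ for the fragment containing $i$.

This partition is the end point of a \emph{cascade}. Start with the single block $\{1,\dots,N\}$, split every block $B$ into its connected components at range $r_{|B|}$, and repeat. The memory is \emph{intact} if $\Pi_\lambda$ has one fragment. It is \emph{erased} if all fragments are singletons, so that no association remains.

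\section{Results}

All proofs are given in the supplementary text.

\subsection{Persistence after consolidation}

We call the initial state \emph{consolidated} if $s\ge1/2$ on $I_i\times I_j$ for all $i\ne j$ with $|x_i-x_j|\le r_N$. This includes the state with saturated weights that hippocampal replay produces in \citet{bmb}.

\begin{theorem}\label{th:field}
Assume (A1) and (A2).
\begin{enumerate}
\item[(i)] For any initial weights, there is a finite time after which $s=0$ on $I_i\times I_j$ whenever $i$ and $j$ lie in different fragments of $\Pi_{\lambda_+}$. In all later trials, a cue on $i$ leaves silent every element outside $B_i(\lambda_+)$.
\item[(ii)] If the initial state is consolidated, every cue on $i$, at any time, evokes all the elements of $B_i(\lambda_-)$.
\end{enumerate}
\end{theorem}

Fix $\lambda$ and positions such that no distance $|x_i-x_j|$ equals one of $r_2,\dots,r_N$. Then $\Pi_{\lambda_-}=\Pi_\lambda=\Pi_{\lambda_+}$ as soon as $a/\sigma$, $Nt_0/\tau$ and $\varepsilon$ are small enough. In that case a cue on a consolidated memory eventually retrieves \emph{exactly} its own fragment. In particular, the whole memory persists if and only if the longest edge of the minimal spanning tree of $x_1,\dots,x_N$ is at most $\sigma\log(\lambda N)$.

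As a consistency check, take the values $N=2$, $D=1/3$, $\sigma=9$, $c_0=8\times10^{-7}$ and $|x_1-x_2|=32$ of \citet{bmb}. The criterion asks that the pattern be active for a fraction $2\tau/P\ge3.4\times10^{-4}$ of the time. Their protocol is well above this value, and their neocortical memory does persist.

\subsection{Forgetting on a line}

We now describe $\Pi_\lambda$ when the $N-1$ gaps between consecutive elements are independent and identically distributed. Let $b_m$ be the probability that a gap exceeds $r_m$, and let $p_m=1-b_m$. Let $F_m$ be the mean number of fragments of size $m$.

\paragraph{Exact equations}
The successive ruptures depend on each other, but the mean outcome can be computed exactly.

\begin{theorem}\label{th:exact}
For any gap distribution, and any $j$ with $1\le j<N$ and $p_{j+1}>0$,
\begin{equation}
\sum_{m=j+1}^N\frac{m-j}{p_m^{\,j}}\,F_m=N-j.
\label{eq:exact}
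\end{equation}
Moreover $\sum_m mF_m=N$, and $F_m=0$ if $m\ge2$ and $p_m=0$. These relations determine $F_N,F_{N-1},\dots,F_1$ in turn.
\end{theorem}

\paragraph{All-or-none forgetting}
In the rest of this subsection the gaps are exponential with rate $\nu$, as for a Poisson process. Then
\begin{equation}
b_m=\min\{1,(\lambda m)^{-\rho}\},\qquad \rho=\nu\sigma .
\end{equation}
The density $\rho$ is the mean number of elements per plasticity length. We also set
\begin{equation}
\mu=N(\lambda N)^{-\rho},\qquad N_c=\lambda^{\rho/(1-\rho)}\quad(\rho\ne1),
\qquad\text{so that}\quad \mu=(N/N_c)^{1-\rho}.
\end{equation}
When $\lambda N>1$, the first step of the cascade breaks $\mu(1-1/N)$ gaps on average. When $\lambda N\le1$, the memory is erased. We measure the all-or-none character of forgetting by
\[
Q=\Prob(\text{intact}\mid\text{not erased}),\qquad \lambda N>1.
\]

\begin{theorem}\label{th:aon}
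Fix $\rho>0$.
\begin{enumerate}
\item[(i)] The infimum of $Q$ over all $N\ge2$ and $\lambda>1/N$ is positive if and only if $\rho>1$.
\item[(ii)] If $N$ and $\lambda$ vary so that $\mu\to\infty$ and $\mu/N\to0$, then
\begin{equation}
Q\longrightarrow
\begin{cases}(1-1/\rho)^2&\text{if }\rho>1,\\ 0&\text{if }\rho\le1.\end{cases}
\end{equation}
\end{enumerate}
\end{theorem}

For $\rho>1$, the survival of even one association thus implies the survival of all $N$ elements together, with a probability that does not deteriorate as $N$ grows. The reason for the threshold is that a group of size $m$ contains about $mb_m\propto m^{1-\rho}$ gaps that are too long for it. For $\rho>1$ the pieces are more fragile than the whole, and for $\rho<1$ they are less so.

\paragraph{Minimal and maximal memory sizes}
The number $N_c$ has opposite meanings in the two phases. Below, $C_\rho$ depends only on $\rho$.

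\begin{theorem}\label{th:size}
For every $\rho$, the memory is intact with probability at least $1-\mu$. In addition:
\begin{enumerate}
\item[(i)] If $\rho>1$, it is erased with probability at least $1-C_\rho e^{-\mu/2}$.
\item[(ii)] If $\rho<1$ and $\lambda\ge1$, then for every element $i$ and positive integer $k$,
\begin{align*}
\Prob\bigl(|B_i(\lambda)|<k\bigr)&\le (k/N_c)^{1-\rho}&&\text{if }k\le N,\\
\Prob\bigl(|B_i(\lambda)|\ge2k\bigr)&\le C_\rho\exp\bigl(-\tfrac14(k/N_c)^{1-\rho}\bigr)&&\text{if }k\ge N_c.
\end{align*}
\end{enumerate}
\end{theorem}

A dense memory is therefore kept when $N\gg N_c$ and erased when $N\ll N_c$. A sparse memory is kept when $N\ll N_c$, and breaks into pieces of size of order $N_c$ when $N\gg N_c\ge1$.

These conclusions carry over to the field without requiring the two brackets to coincide. To keep the patches disjoint, add a fixed length $\ell\ge2a$ to every exponential gap. This only replaces $\lambda$ by $\lambda e^{-\ell/\sigma}$ in $b_m$, $\mu$ and $N_c$.

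\begin{corollary}\label{cor}
Consider a sequence of fields with such gaps, satisfying (A1) and (A2), with consolidated initial states, fixed $\rho$ and bounded $\lambda_+/\lambda_-$.
\begin{enumerate}
\item[(i)] If $\mu\to0$, then with probability tending to one every cue evokes the whole memory, forever.
\item[(ii)] If $\rho>1$ and $\mu\to\infty$, then with probability tending to one all weights between distinct patches vanish in finite time.
\item[(iii)] If $\rho<1$ and $N\ge N_c\to\infty$, the number of elements evoked at late times by a cue on a given element is of order $N_c$ in probability.
\end{enumerate}
\end{corollary}

\paragraph{The critical density}
At $\rho=1$ we have $\mu=1/\lambda$, whatever the size of the memory. The number $M$ of fragments then undergoes a second transition.

\begin{theorem}\label{th:crit}
Let $\rho=1$, fix $\mu>0$, and let $N\to\infty$. Then
\[
\E M\to\frac1{1-\mu}\quad\text{if }\mu<1,\qquad
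\E M\sim\frac{\log N}{e-1}\quad\text{if }\mu=1,\qquad
\E M\asymp N^{\Delta}\quad\text{if }\mu>1.
\]
Here $\asymp$ means equality up to positive factors that are bounded above and below in terms of $\mu$, and $\Delta$ is the unique root in $(0,1)$ of the confluent hypergeometric equation ${}_1F_1(\Delta-1;\Delta+1;\mu)=0$.
\end{theorem}

\subsection{Forgetting in the plane}

In the plane, a long gap can be bypassed. Let the elements form a Poisson process of fixed intensity $\nu$ in a square of area $n/\nu$, so that their mean number is $n$. We fix the total rehearsal $\Lambda=\lambda n$ and let $n\to\infty$.

Let $\theta(r)$ be the probability that a point added to the Poisson process on the whole plane belongs to an infinite cluster, when points at distance at most $r$ are joined. It is positive exactly when $r$ exceeds a critical range $r_c\in(0,\infty)$. Define
\begin{equation}
\Lambda_c=\min_{r>r_c}\frac{e^{r/\sigma}}{\theta(r)},\qquad
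X(\Lambda)=\max\bigl\{\theta(r):r\ge0,\ \Lambda\theta(r)\ge e^{r/\sigma}\bigr\}\quad(\Lambda\ge\Lambda_c).
\end{equation}
The function $X$ is nondecreasing, and $1/\Lambda_c<X(\Lambda)<1$.

\begin{theorem}\label{th:plane}
With probability tending to one, the memory is erased if $\Lambda<\Lambda_c$, and $\Pi_\lambda$ has exactly one fragment with more than one element if $\Lambda>\Lambda_c$. In the second case, the size of this fragment divided by $n$ converges in probability to $X(\Lambda)$, provided that $\Lambda$ is a continuity point of $X$.
\end{theorem}

The retained fraction thus jumps from $0$ to more than $1/\Lambda_c$. Above the threshold, a core survives and a positive fraction of the elements loses every association. Theorem~\ref{th:field} applies to these configurations when $2a$ is below the smallest distance between elements.

\section{Discussion}

\paragraph{Summary}
Distance-dependent plasticity was proposed by \citet{bmb} to explain why the neocortex learns slowly. Combined with decay and partial cues, it also determines which memories the neocortex can keep. In the model studied here, complete hippocampal independence is possible for the memories that satisfy a spanning tree condition. The other memories break up, however long they were replayed beforehand.

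The same synaptic rule yields persistence of the whole pattern, as in SCT, survival of a reduced core, as in transformation theories, and complete loss. On a line, a single dimensionless density decides whether forgetting has an all-or-none character. This offers a possible mechanism for the contrast between \citet{joensen} and \citet{brady}, although we have made no attempt to fit their data.

The results also suggest why a very small hippocampal trace could matter. Take $\rho>1$ and $1\ll\mu\ll N$, with $\lambda_+/\lambda_-$ bounded. At first only of order $\mu$ of the $N-1$ gaps are too long. If the links across them were held at a fixed weight $1/2$ by some outside structure, the proof of Theorem~\ref{th:field}(ii) would apply to the whole memory, which would persist forever. Without these few links, every association is lost with high probability.

\paragraph{Future directions}
Our proofs use the finite-time extinction produced by the term $c_0/s$, and the periodicity of the cues. We have not treated linear decay, or random cues, for which long intervals without rehearsal would eventually occur. The large-$N$ limits require the trial length and the period to be adjusted so that (A2) remains true. The constants and exponents of Theorems~\ref{th:aon} and~\ref{th:crit} are those of $\Pi_\lambda$, and describe the field in the limit where the two brackets agree.

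It would be useful to let adaptation end the trials, to allow lost links to regrow, and to store several overlapping memories. Overlap is of particular interest, since a memory below its minimal size might be kept alive by the cues of its neighbours.

\appendix

\section{Supplementary text}

\subsection{From the neural field to the cascade}\label{app:field}

\paragraph{Existence of solutions}
Take $w\ge0$, $q=1$ and $f=\mathbf 1_{\{u>\kappa\}}$ with $\kappa_0<\kappa<\kappa_1$. For a prescribed rate $f$, equations \eqref{eq:s} and \eqref{eq:u} define functions $s[f]$ and $u[f]$, both nondecreasing in $f$. Hence the sequence $f_0=0$, $f_{k+1}=\mathbf 1_{\{u[f_k]>\kappa\}}$ increases to a limit $f$. We have $s[f_k]\to s[f]$, by continuous dependence while $s[f]>0$ and by comparison afterwards. Thus $u[f_k]$ increases to $u[f]$, and $f=\mathbf 1_{\{u[f]>\kappa\}}$.

\paragraph{The partition}
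\begin{lemma}\label{lem:part}
The maximal self-sustaining sets form a partition, which is the end point of the cascade. If $\lambda\le\lambda'$, then $\Pi_\lambda$ refines $\Pi_{\lambda'}$.
\end{lemma}
\begin{proof}
Since $r_m$ increases with $m$, the union of two intersecting self-sustaining sets is self-sustaining. The maximal ones therefore form a partition. If a self-sustaining set $A$ lies in a block $B$, it is connected at range $r_{|A|}\le r_{|B|}$, so the next step does not split it. The cascade stops after at most $N-1$ steps. Its final blocks are self-sustaining and every self-sustaining set lies in one of them, so they are the fragments. Finally, a self-sustaining set remains so when $\lambda$ increases.
\end{proof}

\paragraph{Recall during one trial}
We write $I_B=\bigcup_{i\in B}I_i$.

\begin{lemma}\label{lem:recall}
Consider a trial whose cued element belongs to a set $B$.
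\begin{enumerate}
\item[(a)] If $s(x,y,t)=0$ for all $x\notin I_B$ and $y\in I_B$ during the trial, then nothing fires outside $I_B$.
\item[(b)] If $B$ is connected by pairs $\{i,j\}$ for which $s\ge1/4$ on $I_i\times I_j$ and on $I_j\times I_i$ during the trial, then the trial evokes all of $B$.
\end{enumerate}
\end{lemma}
\begin{proof}
The input in \eqref{eq:u} lies between $-W$ and $W+\gamma Nv+I_0$. Hence $u\ge-W$, and $u$ is Lipschitz in time, uniformly in $x$.

(a) The supremum of $u$ outside $I_B$ is continuous in time and starts at $0$. As long as it is at most $\kappa_0$, nothing fires outside $I_B$. The input there is then at most $W$, so the supremum is at most $W<\kappa_0$. It therefore never reaches $\kappa_0$.

(b) Suppose that from time $t'$ on, a patch is cued or is linked to a patch on which $f=1$. Its input is at least $J$, so on this patch $u\ge J-(J+W)e^{-(t-t')}$. This is at least $\kappa_1$ for $t\ge t'+t_0$. By induction, a patch $k$ links away from the cue fires fully from time $(k+1)t_0$ until the end of the trial, and $k\le N-1$.
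\end{proof}

\paragraph{Proof of Theorem~\ref{th:field}}
Where $s>0$, equation \eqref{eq:s} reads
\begin{equation}
\frac{\partial(s^2)}{\partial t}=2s(1-s)\,d(x,y)f(x,t)f(y,t)-2c_0 .
\label{eq:s2}
\end{equation}
For a pair $(x,y)$ and a given period, let $L=d(x,y)\int f(x,t)f(y,t)\,dt$, the integral being taken over that period. Recall that $D\tau=4\varepsilon\lambda$.

(i) Run the cascade with $\lambda_+$. We show by induction that, for each of its steps, the weights between different blocks vanish after a finite time. There is nothing to prove for the initial block.

Suppose that the claim holds at some step, and let $B$ be a block of size $m$. By Lemma~\ref{lem:recall}(a), $I_B$ eventually fires only in the $m$ trials of each period that cue an element of $B$. Let $i,j\in B$ satisfy $|x_i-x_j|>\sigma\log(\lambda_+m)$. On $I_i\times I_j$,
\[
L\le De^{2a/\sigma}e^{-|x_i-x_j|/\sigma}m\tau=4\varepsilon\beta,
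\qquad \beta=\lambda_+m\,e^{-|x_i-x_j|/\sigma}<1 .
\]
Since $s(1-s)\le1/4$, equation \eqref{eq:s2} shows that $s^2$ loses at least $2\varepsilon(1-\beta)$ per period while it is positive. It therefore vanishes after a number of periods that is bounded uniformly on $I_i\times I_j$. This proves the claim for the next step. Lemmas~\ref{lem:part} and~\ref{lem:recall}(a) give (i).

(ii) Let $B$ be a fragment of $\Pi_{\lambda_-}$, of size $m$. Call a pair $i\ne j$ in $B$ \emph{short} if $|x_i-x_j|\le\sigma\log(\lambda_-m)$. Short pairs connect $B$. We show that $s\ge1/2$ on $I_i\times I_j$ for all short pairs at the start of every period. This holds initially.

Assume that it holds at the start of some period. By \eqref{eq:s2}, these weights satisfy $s^2\ge1/4-2\varepsilon\ge1/8$ throughout the period. By Lemma~\ref{lem:recall}(b), each of the $m$ cues in $B$ evokes all of $B$. On a short pair this gives
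\[
L\ge\frac{De^{-2a/\sigma}}{\lambda_-m}\,m(\tau-Nt_0)=\frac{4\varepsilon}{1-64\varepsilon^2}.
\]
Suppose that one of these weights ended the period below $1/2$. As $s^2$ decreases at rate at most $2c_0$, we would have $|s^2-1/4|\le2\varepsilon$ during the whole period. Then $|s-1/2|\le4\varepsilon$ and $s(1-s)\ge(1-64\varepsilon^2)/4$. By \eqref{eq:s2}, the change of $s^2$ over the period would be at least $(1-64\varepsilon^2)L/2-2\varepsilon\ge0$, which is a contradiction. The induction is complete, and it has shown that every cue in $B$ evokes $B$. \qed

\subsection{Exact equations on the line}

\paragraph{Proof of Theorem~\ref{th:exact}}
An \emph{interval} is a set of consecutive elements. If a set is self-sustaining, so is the smallest interval containing it. Fragments are therefore intervals. An interval $B$ of size $m$ is self-sustaining exactly when its $m-1$ internal gaps are at most $r_m$. Call this event $\mathcal S_B$.

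On $\mathcal S_B$, a larger interval $B'\supset B$ is self-sustaining exactly when those of its gaps that are not internal to $B$ are at most $r_{|B'|}$. Indeed, the internal gaps of $B$ are already at most $r_m\le r_{|B'|}$. Hence the event that $B$ is a fragment is the intersection of $\mathcal S_B$ with an event that depends only on the other gaps. Given that $B$ is a fragment, its internal gaps are therefore independent, each being conditioned to be at most $r_m$.

Fix an interval $V$ of size $j+1$. On $\mathcal S_V$, it lies in exactly one fragment. Consequently
\[
p_{j+1}^{\,j}=\Prob(\mathcal S_V)=\sum_{B\supseteq V}\Prob(B\text{ is a fragment})\Bigl(\frac{p_{j+1}}{p_{|B|}}\Bigr)^{j}.
\]
Divide by $p_{j+1}^{\,j}$ and sum over the $N-j$ choices of $V$. An interval of size $m>j$ contains $m-j$ of them, which gives \eqref{eq:exact}. The other assertions are immediate. \qed

\subsection{The all-or-none transition}

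We prove Theorem~\ref{th:aon}. Write $\pi_m=p_m^{m-1}$, so that the memory is intact with probability $\pi_N$. We extend $b_m$ and $\pi_m$ to real arguments. Where $b_t<1$ and $t\ge1$,
\begin{equation}
\frac{d}{dt}\log\pi_t=\log(1-b_t)+\rho\Bigl(1-\frac1t\Bigr)\frac{b_t}{1-b_t}
\ \ge\ \Bigl[\rho\Bigl(1-\frac1t\Bigr)-1\Bigr]\frac{b_t}{1-b_t}.
\label{eq:dlog}
\end{equation}

\paragraph{Lower bound on $1/Q$}
Let $\rho>0$, $\mu\to\infty$ and $b:=b_N=\mu/N\to0$. Fix $K>0$. For integers $0\le i,j\le K/b$, remove $i$ elements on the left and $j$ on the right. Let $E_{ij}$ be the event that the remaining interval is self-sustaining, and that the gaps separating it from the removed elements exceed $r_N$.

On $E_{ij}$ this interval is a fragment. Its size exceeds $N/2$, because $K/b=o(N)$. The events $E_{ij}$ are therefore disjoint, and on each of them the memory is not erased. Moreover
\[
\Prob(E_{ij})=b^{\,\mathbf 1_{\{i>0\}}+\mathbf 1_{\{j>0\}}}\,\pi_{N-i-j}.
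\]
The equality in \eqref{eq:dlog} gives $(\log\pi_t)'=(\rho-1+o(1))b$, uniformly for $N-2K/b\le t\le N$. Thus $\pi_{N-i-j}/\pi_N=\exp(-(\rho-1)b(i+j)+o(1))$. Summing over $i$ and $j$,
\[
\liminf\frac1Q\ge\Bigl(1+\int_0^Ke^{-(\rho-1)t}dt\Bigr)^2.
\]
Let $K\to\infty$. For $\rho\le1$ we obtain $Q\to0$, which proves both parts of the theorem in this case. For $\rho>1$ we obtain $\limsup Q\le(1-1/\rho)^2$.

\paragraph{Uniform upper bound on $1/Q$}
Let $\rho>1$. Fix $0<\delta<\rho-1$ and an integer $m_0$ with $\rho(1-1/m_0)-1\ge\delta$. We first dispose of two cases, using $Q\ge\pi_N$.
\begin{itemize}
\item If $\mu\le1$, then $\pi_N\ge(1-1/N)^{N-1}\ge1/e$.
\item If $p_m>0$ for some integer $2\le m<\min\{m_0,N\}$, then $b_N\le(m/N)^\rho\le m/N$. So $\pi_N\ge(1-m/N)^{N-1}$, which is bounded below by a positive constant depending only on $m_0$.
\end{itemize}
Assume from now on that neither case occurs.

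If an interval of size $k-1<N$ is a fragment, each gap adjacent to it exceeds $r_k$. Otherwise it could be extended by one element. There are two such intervals with one adjacent gap, and $N-k$ with two. Therefore
\begin{equation}
\Prob(\text{not erased})\le\sum_{m=2}^NF_m\le\pi_N+\sum_{k=3}^Nb_k\bigl[2+(N-k)b_k\bigr]\pi_{k-1}.
\label{eq:union}
\end{equation}
Only indices with $\pi_{k-1}>0$ contribute, and they satisfy $k-1\ge m_0$. For these, put $S_k=\sum_{l=k}^Nb_l$, with $S_{N+1}=0$. Integrating \eqref{eq:dlog} from $k-1$ to $N$ gives
\[
\pi_{k-1}\le\pi_Ne^{-\delta S_k}.
\]
With $y=k/N$, we also have
\[
S_k\ge\int_k^Nb_t\,dt=\mu\,\frac{y^{1-\rho}-1}{\rho-1}\ge\mu(1-y).
\]
It follows that $2+(N-k)b_k=2+\mu(1-y)y^{-\rho}\le\varphi_\mu(S_k)$, where
\[
\varphi_\mu(S)=2+S\bigl(1+(\rho-1)S/\mu\bigr)^{\rho/(\rho-1)}.
\]
Define $h(S)=b_k$ on $[S_{k+1},S_k)$ for the contributing indices $k$, and $h(S)=0$ elsewhere. Since $S_k-S_{k+1}=b_k$ and $\varphi_\mu$ is increasing, \eqref{eq:union} yields
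\begin{equation}
\frac1Q\le1+\int_0^\infty\varphi_\mu\bigl(S+h(S)\bigr)e^{-\delta S}dS .
\label{eq:Qbound}
\end{equation}
As $\mu\ge1$ and $h\le1$, the integrand is at most $\varphi_1(S+1)e^{-\delta S}$, which is integrable. Taking $\delta=(\rho-1)/2$ completes the proof of (i).

\paragraph{Sharp upper bound on $1/Q$}
In the regime of (ii) with $\rho>1$, we have $\lambda^{-\rho}=\mu N^{\rho-1}\to\infty$. The two cases set aside above therefore eventually do not occur, and \eqref{eq:Qbound} applies.

Fix $S$. If $S_{k+1}\le S$, then $N-k\le S/b=o(N)$, so $b_k\sim b\to0$. Hence $h(S)\to0$ and $\varphi_\mu(S+h(S))\to2+S$. By dominated convergence,
\[
\limsup\frac1Q\le1+\frac2\delta+\frac1{\delta^2}=\Bigl(1+\frac1\delta\Bigr)^2.
\]
Letting $\delta\uparrow\rho-1$ gives $\liminf Q\ge(1-1/\rho)^2$, and (ii) follows. \qed

\subsection{Fragment sizes}

\paragraph{Proof of Theorem~\ref{th:size}}
The first assertion follows from $\pi_N\ge1-Nb_N\ge1-\mu$.

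(i) If $\mu\ge N$, then $\lambda N\le1$ and the memory is erased. Otherwise, Theorem~\ref{th:aon}(i) gives
\[
\Prob(\text{not erased})=\pi_N/Q\le C_\rho e^{-(N-1)\mu/N}\le C_\rho e^{-\mu/2}.
\]

(ii) Here $mb_m=(m/N_c)^{1-\rho}$ for all $m\ge1$. Fix an interval of size $k$ containing $i$. If it is self-sustaining, then $|B_i(\lambda)|\ge k$. It fails to be so with probability at most $kb_k$, which is the first bound.

If $2k'\le|B_i(\lambda)|<4k'$, then on one side of $i$ the $k'$ nearest gaps are all at most $r_{4k'}$. This has probability at most
\[
2e^{-k'b_{4k'}}=2\exp\bigl(-\tfrac14(4k'/N_c)^{1-\rho}\bigr).
\]
Put $z=(k/N_c)^{1-\rho}\ge1$ and sum over $k'=2^lk$, $l\ge0$. The total is at most
\[
2e^{-z/4}\sum_{l\ge0}\exp\bigl(-\tfrac14(2^{(l+2)(1-\rho)}-1)\bigr)=C_\rho e^{-z/4}. \qquad\qed
\]

\paragraph{Proof of Corollary~\ref{cor}}
By Theorem~\ref{th:field}, the set evoked at late times by a cue on $i$ lies between $B_i(\lambda_-)$ and $B_i(\lambda_+)$. Replacing $\lambda$ by $\lambda_\pm$ changes $\mu$ and $N_c$ by bounded factors. Apply Theorem~\ref{th:size} with $\lambda_-$ for the lower bounds and with $\lambda_+$ for the upper bounds. \qed

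\subsection{The critical density}

We prove Theorem~\ref{th:crit}. Here $p_m=1-\mu/m$ for $m>\mu$. For an integer $j\ge1$ with $j+1>\mu$, define
\[
g_j(m)=\begin{cases}m&\text{if }m\le j,\\ m-(m-j)p_m^{-j}&\text{if }m>j.\end{cases}
\]
Subtracting \eqref{eq:exact} from $\sum_mmF_m=N$ gives
\begin{equation}
\sum_{m=1}^NF_m\,g_j(m)=\min\{j,N\},
\label{eq:g}
\end{equation}
which is also true for $j\ge N$. If $\mu\le1$ and $m>j$, Bernoulli's inequality gives $p_m^j\ge1-j/m$. Hence
\begin{equation}
0\le g_j(m)\le\min\{j,m\}\qquad\text{for all }j,m\ge1,\text{ when }\mu\le1.
\label{eq:gpos}
\end{equation}
Let $\psi(z)=1-(1-z)_+e^{\mu z}$ for $z\ge0$. This function is Lipschitz, with $\psi(0)=0$ and $\psi=1$ on $[1,\infty)$. For $m\ge2\mu$ and $j<m$ we have $p_m^{-j}=e^{\mu j/m}(1+O(j/m^2))$. Therefore, for $m\ge2\mu$,
\begin{equation}
g_j(m)=m\,\psi(j/m)+O(j/m)\,\mathbf 1_{\{j<m\}}.
\label{eq:gpsi}
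\end{equation}
All implied constants in this subsection depend only on $\mu$.

\paragraph{Case $\mu<1$}
We have $g_1(m)=(1-\mu)m/(m-\mu)\ge1-\mu$, so \eqref{eq:g} gives $\E M\le1/(1-\mu)$.

Take any subsequence along which $\E M$ converges to a limit $\bar M$ and each $F_m$ converges to a limit $\bar F_m$. Put $\bar F_\infty=\bar M-\sum_m\bar F_m\ge0$. For fixed $j$, we have $g_j(m)\to(1-\mu)j$ as $m\to\infty$. Passing to the limit in \eqref{eq:g} gives
\[
\sum_m\bar F_m\frac{g_j(m)}j+(1-\mu)\bar F_\infty=1 .
\]
As $j\to\infty$, the sum tends to zero by \eqref{eq:gpos} and dominated convergence. Hence $\bar M\ge\bar F_\infty=1/(1-\mu)$, which proves the claim.

\paragraph{Case $\mu=1$}
Let $H(m)=\sum_{j\ge1}j^{-2}g_j(m)$. By \eqref{eq:g},
\[
\sum_mF_mH(m)=\log N+O(1).
\]
The function $\psi(z)/z^2$ is continuous and bounded on $(0,\infty)$, and equals $z^{-2}$ for $z\ge1$. The errors in \eqref{eq:gpsi} contribute $O(m^{-1}\log m)$ to $H(m)$. By convergence of Riemann sums,
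\[
\lim_{m\to\infty}H(m)=\int_0^\infty\frac{\psi(z)}{z^2}\,dz=1+\Bigl[\frac{e^z-1}{z}\Bigr]_0^1=e-1 .
\]
For each fixed $j$, \eqref{eq:g} and \eqref{eq:gpos} give $\sum_{m\le j}F_m\le j$. Fragments of bounded size thus contribute a bounded amount both to $\E M$ and to $\sum_mF_mH(m)$. It follows that $(e-1)\E M\sim\log N$.

\paragraph{Case $\mu>1$}
The function $\log(1-z)+\mu z$ is concave on $[0,1)$, vanishes at $0$ and has positive slope there. Hence $\psi$ is negative on an interval $(0,z_0)$ with $z_0<1$, and positive beyond it. For $0<\Delta<1$, expanding the exponential gives
\[
\int_0^\infty z^{\Delta-2}\psi(z)\,dz
=\frac1{\Delta(1-\Delta)}-\sum_{k\ge1}\frac{\mu^k}{k!\,(k+\Delta-1)(k+\Delta)}
=\frac{{}_1F_1(\Delta-1;\Delta+1;\mu)}{\Delta(1-\Delta)} .
\]
This expression tends to $-\infty$ as $\Delta\downarrow0$ and to $+\infty$ as $\Delta\uparrow1$. After multiplication by $z_0^{-\Delta}$ it is strictly increasing in $\Delta$, because of the single sign change of $\psi$. It therefore has a unique zero, which we now call $\Delta$.

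For $0<\xi\le1$ define
\[
G(\xi)=\xi^{-\Delta}\int_\xi^\infty z^{\Delta-2}\psi(z)\,dz=-\xi^{-\Delta}\int_0^\xi z^{\Delta-2}\psi(z)\,dz .
\]
The first form shows that $G>0$ for $\xi\ge z_0$. The second shows that $G>0$ for $\xi\le z_0$, and that $G(\xi)\to(\mu-1)/\Delta$ as $\xi\to0$. By continuity, $G$ lies between two positive constants.

Take an integer $j_0>2\mu$, and set $H(m)=\sum_{j\ge j_0}j^{\Delta-2}g_j(m)$. For $m\le j_0$ we have $H(m)=m\sum_{j\ge j_0}j^{\Delta-2}>0$. For $m>j_0$, the errors in \eqref{eq:gpsi} contribute $O(m^{\Delta-1})=O(j_0^{\Delta-1})$. The function $t\mapsto t^{\Delta-2}m\psi(t/m)$ has derivative $O(t^{\Delta-2})$ almost everywhere, uniformly in $m$. Replacing its sum over $j\ge j_0$ by its integral therefore costs another $O(j_0^{\Delta-1})$. Thus
\[
H(m)=j_0^{\Delta}\bigl[G(j_0/m)+O(1/j_0)\bigr]\qquad(m>j_0).
\]
Fix $j_0$ large enough, depending on $\mu$. Then $H$ lies between two positive constants on all positive integers. By \eqref{eq:g},
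\[
\E M\asymp\sum_mF_mH(m)=\sum_{j\ge j_0}j^{\Delta-2}\min\{j,N\}\asymp N^\Delta. \qquad\qed
\]

\subsection{The planar case}

We prove Theorem~\ref{th:plane}. Let $L_1(r)$ and $L_2(r)$ be the sizes of the two largest components when elements at distance at most $r$ are joined. We use two published facts about planar continuum percolation.
\begin{itemize}
\item The function $\theta$ is continuous and nondecreasing, and $\theta(r_c)=0$ \citep[Chapters 3 and 4]{meester}.
\item For each fixed $r>0$, $L_1(r)/n\to\theta(r)$ and $L_2(r)/n\to0$ in probability \citep[Theorems 1.1 and 1.2]{penrose}.
\end{itemize}
The first fact shows that the extrema defining $\Lambda_c$ and $X$ are attained. At the minimizer $r$ we have $\theta(r)=e^{r/\sigma}/\Lambda_c$, so $X>1/\Lambda_c$. Also $X<1$, since a point is isolated with positive probability.

Both $L_1$ and $L_1+L_2$ are nondecreasing in $r$, and their common limit is continuous. Using a finite grid of values of $r$, we obtain for $R=\sigma\log(2\Lambda)$ that
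\begin{equation}
\sup_{0<r\le R}\Bigl(\Bigl|\frac{L_1(r)}n-\theta(r)\Bigr|+\frac{L_2(r)}n\Bigr)\longrightarrow0
\quad\text{in probability}.
\label{eq:unif}
\end{equation}
The statements below hold with probability tending to one. In particular $N\le2n$, so every reach is at most $R$. If $R\le0$, the memory is erased and there is nothing more to prove.

\paragraph{Upper bound}
Let $B$ be a fragment with at least two elements, and let $r=\sigma\log(\Lambda|B|/n)$ be its reach. Then $r>0$, so $|B|>n/\Lambda$. Since $B$ is connected at range $r$, \eqref{eq:unif} gives
\[
1<e^{r/\sigma}=\Lambda|B|/n\le\Lambda\theta(r)+o(1),
\]
uniformly in $B$. For any fixed $\Lambda''>\Lambda$, it follows that $e^{r/\sigma}\le\Lambda''\theta(r)$. This is impossible if $\Lambda''<\Lambda_c$, so the memory is erased when $\Lambda<\Lambda_c$. Otherwise it gives $|B|/n\le X(\Lambda'')+o(1)$.

\paragraph{Lower bound}
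Let $\Lambda_c<\Lambda'<\Lambda$. Choose $r$ with $\Lambda'\theta(r)\ge e^{r/\sigma}$ and $\theta(r)=X(\Lambda')$. Then $\Lambda L_1(r)/n\ge e^{r/\sigma}$, so the largest component at range $r$ is self-sustaining. Some fragment therefore has at least $(X(\Lambda')-o(1))n$ elements. At a continuity point of $X$, letting $\Lambda'\uparrow\Lambda$ and $\Lambda''\downarrow\Lambda$ identifies the limit.

\paragraph{Uniqueness}
Suppose that $B$ and $B'$ are distinct fragments with $|B|\ge|B'|\ge2$, and let $r$ be the reach of $B$. The component containing $B$ at range $r$ is self-sustaining, so it equals $B$. The set $B'$ is also connected at range $r$, and lies in another component. Hence $L_2(r)\ge|B'|>n/\Lambda$, which contradicts \eqref{eq:unif}. \qed

\end{document}
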